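\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\Re{\mathrm{Re}\,}
\def\Im{\mathrm{Im}\,}
\def\Tr{\mathrm{Tr}}
\def\diag{\mathrm{diag}}
\def\rank{\mathrm{rank}\,}
\def\rT{\mathrm{T}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\bE{\mathbf{E}}
\def\bI{\mathbf{I}}
\def\bJ{\mathbf{J}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cL{\mathcal{L}}
\def\fH{\mathfrak{H}}
\def\mR{\mathbb{R}}
\def\wh{\widehat}

\begin{document}
\begin{frontmatter}

\title{\bf An exact separation principle and the optimal controller order for coherent quantum LQG control with all outputs fed back}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the coherent quantum Linear Quadratic Gaussian problem for controllable plants whose output fields, including the returning control field, all reach the controller. The plant has $n$ variables and is coupled to vacuum or thermal fields at $d$ distinct temperatures, the controller noise being at the lowest one. The infimum of the cost over stabilizing physically realizable controllers of all orders is the value of a finite semidefinite program, and order $(2d-1)n$ suffices to approach it. Under the classical regularity condition on the cost, the problem separates into $d$ complex Riccati equations linked by one antisymmetric matrix. This gives a necessary and sufficient condition for an optimal controller to exist. For generic plants and positive definite weights, an optimal controller exists, its least order is exactly $(2d-1)n$, and it is unique at that order up to symplectic similarity. If the controller noise is vacuum, nonlinear and time-varying controllers do no better, and classical modulation of the control field by measurement results is generically worse by a positive margin. When outputs are discarded, the program provides only a lower bound.
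\end{abstract}

\end{frontmatter}

\section{Introduction}

A coherent quantum controller processes the fields emitted by a quantum plant without measuring them. It has to be an open quantum system in its own right. In the linear case this requirement, known as physical realizability (PR), ties its state-space matrices together by quadratic equations \cite{JNP}. The Coherent Quantum Linear Quadratic Gaussian (CQLQG) problem \cite{NJP} asks for a stabilizing PR controller with the least mean square cost. The PR equations invalidate the classical solution, so it is not clear whether an optimal controller exists, whether it is unique, how many variables it needs, or what replaces the Riccati equations.

Vladimirov and Petersen \cite{VP} derived the stationarity equations for a controller of the same order as the plant. They found a partial decoupling of these equations and proposed a local Newton-like scheme, leaving existence, uniqueness and further reduction open. Subsequent work on gradient descent \cite{SVP}, homotopy \cite{VPh} and Luenberger structure \cite{VPl} also rests on local optimality conditions. An exact solution is known for annihilation operator plants driven by vacuum, where the optimal controller has no dynamics \cite{P}. The superiority of coherent to measurement-based feedback has been demonstrated numerically for particular LQG problems \cite{NJP,HM} and proved for certain other control goals \cite{Y}.

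The present paper answers the above questions for loops in which no output of the plant is thrown away. We keep the controller equations, the PR conditions and the cost of \cite{VP}. The change is that the control field is returned to the controller after it has interacted with the plant, together with all the other outputs. In \cite{NJP,VP} that field is discarded, and for their loop our results give a lower bound only.

With all outputs fed back, physical realizability amounts to finitely many constraints on second moments, which say that the control commutes with the plant variables. We split the moments according to the temperatures of the input fields and obtain an exact semidefinite program. The optimal closed loop, when it exists, separates into $d$ noninteracting passive oscillators, one for each temperature, and each of them is determined by a Riccati equation. For a generic plant of order $n$, the optimal controller needs exactly $(2d-1)n$ variables. The customary choice of a plant-order controller is therefore correct for a single temperature, and generically suboptimal as soon as there are two.

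The closest earlier result known to us is that of Wiseman and Doherty \cite{WD}, who optimized measurement-based LQG control over the measurements of all output fields by semidefinite programming. Moment variables come from covariance control \cite{SIG}, and the multiplier method is that of linear quadratic control with quadratic constraints \cite{Yak,G}. For vacuum inputs our closed loop has a pure steady state, as do the coherent absorbers of \cite{SRZ} and the systems of \cite{KY}. The treatment of nonlinear controllers uses Holevo's idea of projecting onto a subspace invariant under the commutation operator \cite{H}.

Sections~\ref{sec:plant}--\ref{sec:problem} describe the loop and the control problem. Section~\ref{sec:sdp} reduces the problem to a semidefinite program, and Section~\ref{sec:separation} derives the separation principle. Section~\ref{sec:order} determines the order of the optimal controller. Section~\ref{sec:nonlinear} deals with nonlinear and measurement-based control. Sections~\ref{sec:newton} and \ref{sec:example} contain a Newton scheme and an example. The appendices prove the feasibility and genericity statements.

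\section{Quantum plant}\label{sec:plant}

We use the matrices
\[
 \bJ:=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
 J:=I\otimes\bJ,\qquad
 \Gamma:=I\otimes\begin{bmatrix}1\\-i\end{bmatrix},
\]
with the sizes of $J$ and $\Gamma$ determined by the context. They satisfy $\Gamma\Gamma^*=I+iJ$ and $J\Gamma=-i\Gamma$. The matrix $[\Gamma\ \overline\Gamma]$ is nonsingular, and every complex matrix equals $T\Gamma$ for exactly one real $T$. Real and imaginary parts are taken entrywise, and $\langle X,Y\rangle:=\Tr(X^{\rT}Y)$ for real matrices.

The plant has an even number $n$ of self-adjoint variables $x$, with $[x,x^{\rT}]=2iJ$, and obeys
\begin{equation}\label{plant}
 \rd x=Ax\,\rd t+B\,\rd v,\qquad
 \rd y=Cx\,\rd t+\rd v,\qquad
 v:=\begin{bmatrix}\eta\\ w\end{bmatrix}.
\end{equation}
Here $\eta$ is the control field, of even dimension $p\geqslant2$, and $w$ is the plant noise. The output $y$ has the same dimension as $v$. The real matrices $A$, $B$, $C$ satisfy the PR conditions
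\begin{equation}\label{plantPR}
 AJ+JA^{\rT}+BJB^{\rT}=0,\qquad C=JB^{\rT}J.
\end{equation}
Thus $A=JR+BJB^{\rT}J/2$ with an arbitrary real symmetric $R$. The control field enters through the matrix $G:=B\bI$, where $\bI:=[I_p\ 0]^{\rT}$.

\section{Coherent quantum controller}\label{sec:controller}

A controller of even order $r\geqslant0$ has $r$ variables $\xi$ and is described by
\begin{equation}\label{controller}
 \rd\xi=a\xi\,\rd t+b_1\rd\omega+b_2\rd y,\qquad
 \rd\eta=\zeta\,\rd t+\rd\omega,\qquad \zeta=c\xi .
\end{equation}
We group the external noises by temperature:
\begin{equation}\label{noise}
 W:=\begin{bmatrix}\omega\\ w\end{bmatrix}
  =\begin{bmatrix}W_1\\ \vdots\\ W_d\end{bmatrix},\qquad
 \rd W_k\rd W_k^{\rT}=(\nu_kI+iJ)\rd t .
\end{equation}
The $W_k$ are independent quantum Wiener processes, $1\leqslant\nu_1<\dots<\nu_d$, and the controller noise $\omega$ is a part of $W_1$. The value $\nu_k=1$ describes the vacuum. After rescaling, the noises of \cite{VP} correspond to $d=1$. We partition $B=[B_1\ \dots\ B_d]$ accordingly and put
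\[
 N_k:=B_k(I+iJ)B_k^{\rT}=(B_k\Gamma)(B_k\Gamma)^*.
\]

There is no feedthrough from $y$ to $\eta$, so the interconnection is a well-posed quantum feedback network \cite{GJ}. Its variables $[x^{\rT}\ \xi^{\rT}]^{\rT}$ are driven by $W$, with the dynamics and input matrices
\begin{equation}\label{closed}
 \cA=\begin{bmatrix}A&Gc\\ b_2C&a+b_2\bI c\end{bmatrix},\qquad
 \cB=\begin{bmatrix}B\\ b_2+b_1\bI^{\rT}\end{bmatrix}.
\end{equation}
The loop of \cite{VP} is obtained by requiring $b_2$ to ignore the first $p$ components of $y$, and possibly others.

\section{Physical realizability}\label{sec:PR}

As in \cite{JNP,NJP,VP}, the controller is PR if
\begin{equation}\label{PR}
 aJ+Ja^{\rT}+b_1Jb_1^{\rT}+b_2Jb_2^{\rT}=0,\qquad b_1=Jc^{\rT}J .
\end{equation}
The following lemma is the point at which access to all outputs is needed.

\begin{lemma}\label{lem:loop}
Real matrices $(\cA,\cB,c)$ arise from a PR controller through \eqref{closed} if and only if the first block row of $[\cA\mid\cB]$ is $[A\ \ Gc\mid B]$ and
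\begin{equation}\label{loopPR}
 \cA J+J\cA^{\rT}+\cB J\cB^{\rT}=0 .
\end{equation}
The controller is uniquely determined by $(\cA,\cB,c)$.
\end{lemma}

\begin{proof}
Let the first block row be as stated. Put $b_1:=Jc^{\rT}J$, and define $b_2$ and $a$ by the bottom block of $\cB$ and the bottom right block of $\cA$ in \eqref{closed}. The $(1,1)$ block of \eqref{loopPR} holds by \eqref{plantPR}. Since $b_1\bI^{\rT}J=-Jc^{\rT}\bI^{\rT}$ and $CJ=-JB^{\rT}$, the $(2,1)$ block of its left-hand side is
\[
 \cA_{21}J+Jc^{\rT}G^{\rT}+(b_2+b_1\bI^{\rT})JB^{\rT}=(\cA_{21}-b_2C)J .
\]
In the $(2,2)$ block, the cross terms of $\cB J\cB^{\rT}$ are $-b_2\bI cJ-J(b_2\bI c)^{\rT}$. They cancel the contribution of $b_2\bI c$ to $\cA_{22}$ and leave the left-hand side of the first equation in \eqref{PR}.
\end{proof}

\section{Coherent quantum LQG control problem}\label{sec:problem}

A PR controller is called \emph{stabilizing} if $\cA$ is Hurwitz. Its cost $E$ is the steady-state mean square of $C_0x+D_0\zeta$, where $C_0$ and $D_0$ are given real matrices. Put
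\[
 \Sigma:=[C_0\ D_0]^{\rT}[C_0\ D_0],\qquad \Pi:=D_0^{\rT}D_0 .
\]
Let $[h_1(t)\ \dots\ h_d(t)]:=\diag(I_n,c)\,\re^{t\cA}\cB$ be the impulse response from $W$ to $(x,\zeta)$. Then
\begin{equation}\label{cost}
 E=\sum_{k=1}^d\nu_k\int_0^\infty\Tr(h_k^{\rT}\Sigma h_k)\,\rd t .
\end{equation}
The problem is to minimize $E$ over stabilizing controllers of all orders.

For Hermitian matrices $M$ of order $n+p$ and $X$ of order $n$, we define a pair of mutually adjoint operators
\[
 \cL\begin{bmatrix}P&Y^*\\ Y&Z\end{bmatrix}:=AP+PA^{\rT}+GY+Y^*G^{\rT},\qquad
 \cL^\dagger(X):=\begin{bmatrix}A^{\rT}X+XA&XG\\ G^{\rT}X&0\end{bmatrix}.
\]
Two assumptions will be used.
\begin{itemize}
\item[(A1)] The pair $(A,G)$ is controllable, and $B_k\ne0$ for every $k$.
\item[(A2)] There is a Hermitian $X_0$ with $\Sigma+\cL^\dagger(X_0)\succ0$.
\end{itemize}
Assumption (A2) implies $\Pi\succ0$ and holds trivially if $\Sigma\succ0$. By the Kalman--Yakubovich--Popov lemma \cite{Ra}, it also holds under (A1) if $D_0$ has full column rank and $(A,G,C_0,D_0)$ has no invariant zeros on the imaginary axis. This is the regularity condition of classical LQG control.

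\section{Reduction to a semidefinite program}\label{sec:sdp}

Consider tuples $M=(M_1,\dots,M_d)$ of Hermitian matrices
\[
 M_k=\begin{bmatrix}P_k&Y_k^*\\ Y_k&Z_k\end{bmatrix}\succcurlyeq0 .
\]
Such a tuple is \emph{feasible} if
\begin{align}
 &\cL(M_k)+N_k=0,\qquad k=1,\dots,d,\label{balance}\\
 &\sum_k\Im P_k=J,\qquad \sum_k\Im Y_k=0.\label{commute}
\end{align}
The semidefinite program in question is
\begin{equation}\label{SDP}
 E_*:=\inf\{f(M):\ M\text{ is feasible}\},\qquad f(M):=\sum_k\nu_k\Tr(\Sigma M_k).
\end{equation}

\begin{lemma}\label{lem:moments}
For any stabilizing controller, the matrices $M_k:=\int_0^\infty h_k\Gamma(h_k\Gamma)^*\rd t$ form a feasible tuple, and $f(M)=E$.
\end{lemma}

\begin{proof}
The first $n$ rows $q_k$ of $h_k\Gamma$ satisfy
\begin{equation}\label{q}
 \dot q_k=[A\ G]\,h_k\Gamma,\qquad q_k(0)=B_k\Gamma .
\end{equation}
Integrating the derivative of $q_kq_k^*$ gives \eqref{balance}. By \eqref{loopPR}, we have $\int_0^\infty\re^{t\cA}\cB J\cB^{\rT}\re^{t\cA^{\rT}}\rd t=J$. Hence $\sum_k\Im M_k=\diag(J,cJc^{\rT})$, which gives \eqref{commute}. Finally, $\Re M_k=\int_0^\infty h_kh_k^{\rT}\rd t$, so that $f(M)$ equals \eqref{cost}.
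\end{proof}

We now reverse this passage. Since $M_k\succcurlyeq0$, there are complex matrices $K_k$ with $Y_k=K_kP_k$ and $Z_k\succcurlyeq K_kP_kK_k^*$. In terms of $F_k:=A+GK_k$, equation \eqref{balance} reads
\begin{equation}\label{lyap}
 F_kP_k+P_kF_k^*+N_k=0 .
\end{equation}
If $P_ku=0$, then \eqref{lyap} gives first $N_ku=0$ and then $P_kF_k^*u=0$. The range of $P_k$ therefore contains that of $B_k\Gamma$ and is invariant under $F_k$.

\begin{lemma}\label{lem:realize}
Suppose $M$ is feasible and each $F_k$ is Hurwitz on the range of $P_k$. Then there is a stabilizing controller of order $2\sum_k\rank P_k-n$ with
\begin{equation}\label{response}
 h_k(t)\Gamma=\begin{bmatrix}I\\ K_k\end{bmatrix}\re^{tF_k}B_k\Gamma,\qquad k=1,\dots,d,
\end{equation}
and its cost does not exceed $f(M)$.
\end{lemma}

\begin{proof}
Write $P_k=U_kU_k^*$ with $U_k$ of full column rank, and define $\alpha_k$, $\beta_k$ by $F_kU_k=U_k\alpha_k$ and $B_k\Gamma=U_k\beta_k$. Put
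\begin{align*}
 U&:=[U_1\ \dots\ U_d],& U'&:=[K_1U_1\ \dots\ K_dU_d],\\
 \alpha&:=\diag(\alpha_1,\dots,\alpha_d),& \beta&:=\diag(\beta_1,\dots,\beta_d).
\end{align*}
The matrix $\alpha$ is Hurwitz, and
\begin{equation}\label{passive}
 \alpha+\alpha^*+\beta\beta^*=0,\qquad U\alpha=AU+GU',\qquad U\beta=B\Gamma .
\end{equation}
Define real matrices $\cA_0$, $\cB_0$, $S$, $S'$ by
\[
 \cA_0\Gamma=\Gamma\alpha,\qquad \cB_0\Gamma=\Gamma\beta,\qquad S\Gamma=U,\qquad S'\Gamma=U'.
\]
The spectrum of $\cA_0$ consists of those of $\alpha$ and $\overline\alpha$. Multiplying the first equation in \eqref{passive} by $\Gamma$ and $\Gamma^*$ gives
\begin{equation}\label{unit}
 \cA_0(I+iJ)+(I+iJ)\cA_0^{\rT}+\cB_0(I+iJ)\cB_0^{\rT}=0 .
\end{equation}
The other two equations give $S\cA_0=AS+GS'$ and $S\cB_0=B$. By \eqref{commute},
\[
 SJS^{\rT}=\Im(UU^*)=J,\qquad S'JS^{\rT}=\Im(U'U^*)=0 .
\]
The first of these identities allows $S$ to be completed to a symplectic matrix $\sigma=[S^{\rT}\ S_2^{\rT}]^{\rT}$. The second shows that $S'=cS_2$ for a real matrix $c$.

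The matrices $\cA:=\sigma\cA_0\sigma^{-1}$ and $\cB:=\sigma\cB_0$ have the first block row $[A\ \ Gc\mid B]$, and they satisfy \eqref{loopPR} by the imaginary part of \eqref{unit}. Lemma~\ref{lem:loop} supplies a stabilizing controller of the stated order. The identity $\re^{t\cA_0}\cB_0\Gamma=\Gamma\re^{t\alpha}\beta$ gives \eqref{response}. By \eqref{passive}, the moment matrices of this controller are those of $M$ with $Z_k$ replaced by $K_kP_kK_k^*\preccurlyeq Z_k$.
\end{proof}

In the coordinates $\chi:=\sigma^{-1}[x^{\rT}\ \xi^{\rT}]^{\rT}$, the closed loop just constructed is a direct sum of $d$ passive oscillators $(\alpha_k,\beta_k)$. The $k$th oscillator is driven by $W_k$ alone, and its steady state is thermal, with covariance matrix $\nu_kI$.

We call a feasible tuple \emph{regular} if all $P_k$ are positive definite and all $F_k$ are Hurwitz. When $P_k\succ0$, equation \eqref{lyap} shows that $F_k$ is Hurwitz if and only if $(F_k,B_k\Gamma)$ is controllable. By Lemma~\ref{lem:regular} of \ref{app:regular}, assumption (A1) provides a regular tuple $M^\circ$ with all $M_k^\circ\succ0$.

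\begin{theorem}\label{th:sdp}
Under (A1), the infimum of $E$ over stabilizing controllers of all orders equals $E_*$. The infimum over those of order $(2d-1)n$ is the same.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:moments} gives $E\geqslant E_*$. Let $M$ be feasible, and consider $(1-t)M+tM^\circ$ for $0<t\leqslant1$. Its blocks $P_k$ are positive definite, and its matrices $F_k$ are rational in $t$. For each $k$, some maximal minor of the controllability matrix of $(F_k,B_k\Gamma)$ is nonzero at $t=1$. The tuple is therefore regular for all but finitely many $t$. Apply Lemma~\ref{lem:realize} along a sequence of such values $t\to0$.
\end{proof}

\section{An exact separation principle}\label{sec:separation}

Let $\Lambda$ be a real antisymmetric matrix of order $n+p$, partitioned like $M_k$, with $\Lambda_{22}=0$. It will serve as the multiplier for \eqref{commute}. We associate with it the $d$ independent Riccati equations
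\begin{equation}\label{ARE}
 \begin{gathered}
 A^{\rT}X_k+X_kA+C_0^{\rT}C_0+\frac{i}{\nu_k}\Lambda_{11}=K_k^*\Pi K_k,\\
 K_k:=-\Pi^{-1}\Big(G^{\rT}X_k+D_0^{\rT}C_0+\frac{i}{\nu_k}\Lambda_{21}\Big).
 \end{gathered}
\end{equation}
These are the equations of state-feedback regulators with the Hermitian weights $\Sigma+i\Lambda/\nu_k$. They can be written as
\begin{equation}\label{slack}
 \Sigma+\frac{i}{\nu_k}\Lambda+\cL^\dagger(X_k)=[-K_k\ \ I]^*\,\Pi\,[-K_k\ \ I].
\end{equation}

We use the following standard fact \cite[Section~9.1]{LR}. Suppose $(A,G)$ is stabilizable, $\Pi\succ0$, and the left-hand side of \eqref{slack} is positive semi-definite for some Hermitian $X_k$. Then \eqref{ARE} has a \emph{maximal} Hermitian solution, which dominates every such $X_k$. For this solution, $F_k=A+GK_k$ has no eigenvalues in the open right half-plane. It is Hurwitz if the left-hand side of \eqref{slack} can be made positive definite.

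\begin{theorem}\label{th:separation}
Suppose (A1) and (A2) hold. Then the infimum \eqref{SDP} is attained, and there is a matrix $\Lambda$ for which the equations \eqref{ARE} have maximal solutions with the following properties.
\begin{itemize}
\item[(a)] $E_*=\sum_k\nu_k\Tr(X_kN_k)-\langle\Lambda_{11},J\rangle$, and every feasible $M$ satisfies
\begin{equation}\label{excess}
 f(M)-E_*=\sum_k\nu_k\Tr\big(\Pi\,[-K_k\ \ I]\,M_k\,[-K_k\ \ I]^*\big).
\end{equation}
\item[(b)] The matrices $F_2,\dots,F_d$ are Hurwitz, and all the integrals $\wh P_k:=\int_0^\infty\re^{tF_k}N_k\re^{tF_k^*}\rd t$ converge.
\item[(c)] A stabilizing controller is optimal if and only if its impulse response is \eqref{response}. Such a controller exists if and only if
\begin{equation}\label{match}
 \sum_k\Im\wh P_k=J,\qquad \sum_k\Im(K_k\wh P_k)=0,
\end{equation}
and there is then one of order $2\sum_k\rank\wh P_k-n$.
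\item[(d)] The conditions \eqref{match} hold whenever $F_1$ is Hurwitz. In particular, they hold if $N_1\succ0$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\Tr(i\Lambda M_k)=\langle\Lambda,\Im M_k\rangle$, any feasible $M$, any $\Lambda$ and any Hermitian $X_k$ satisfy
\begin{equation}\label{duality}
 f(M)=g+\sum_k\nu_k\Tr\Big(\Big(\Sigma+\frac{i}{\nu_k}\Lambda+\cL^\dagger(X_k)\Big)M_k\Big),
\end{equation}
where $g:=\sum_k\nu_k\Tr(X_kN_k)-\langle\Lambda_{11},J\rangle$. The choice $\Lambda=0$, $X_k=X_0$ shows that $f$ has compact sublevel sets on the feasible set. Hence a minimizer exists.

The program is strictly feasible. By semidefinite programming duality \cite{VB}, there are $\Lambda$ and $X_k$ with $g=E_*$ for which the left-hand sides of \eqref{slack} are positive semi-definite. Replacing the $X_k$ by the maximal solutions of \eqref{ARE} cannot decrease $g$, because $N_k\succcurlyeq0$. By \eqref{duality}, it cannot raise $g$ above $E_*$ either. Now \eqref{slack} and \eqref{duality} give (a).

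For $k\geqslant2$, the weight $\Sigma+i\Lambda/\nu_k$ is a proper convex combination of $\Sigma+i\Lambda/\nu_1$ and $\Sigma$. The same combination of $X_1$ and $X_0$ makes the left-hand side of \eqref{slack} positive definite, so $F_k$ is Hurwitz. By \eqref{excess}, any minimizer has the form
\begin{equation}\label{minimizer}
 M_k=\begin{bmatrix}I\\ K_k\end{bmatrix}P_k\begin{bmatrix}I\\ K_k\end{bmatrix}^*,
\end{equation}
with $P_k\succcurlyeq0$ satisfying \eqref{lyap}. Thus $\int_0^T\re^{tF_k}N_k\re^{tF_k^*}\rd t=P_k-\re^{TF_k}P_k\re^{TF_k^*}\preccurlyeq P_k$, which proves (b). If $F_1$ is also Hurwitz, then $P_k=\wh P_k$ for all $k$, and \eqref{match} is just \eqref{commute}. If $N_1\succ0$, then \eqref{lyap} forces $F_1$ to be Hurwitz. This proves (d).

For a stabilizing controller, put $\varepsilon_k:=[-K_k\ \ I]h_k\Gamma$. Lemma~\ref{lem:moments}, \eqref{excess} and \eqref{q} give
\begin{equation}\label{eps}
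 E-E_*=\sum_k\nu_k\int_0^\infty\Tr(\varepsilon_k^*\Pi\varepsilon_k)\,\rd t,\qquad
 \dot q_k=F_kq_k+G\varepsilon_k .
\end{equation}
The controller is optimal if and only if all $\varepsilon_k$ vanish, which is equivalent to \eqref{response}. In that case Lemma~\ref{lem:moments} yields \eqref{match}.

Conversely, suppose \eqref{match} holds. Then \eqref{minimizer} with $P_k=\wh P_k$ is feasible, and it is a minimizer by \eqref{excess}. The range of $\wh P_k$ is the controllable subspace of $(F_k,B_k\Gamma)$. Convergence of the integral makes $F_k$ Hurwitz on that subspace, so Lemma~\ref{lem:realize} applies.
\end{proof}

The same argument proves sufficiency. If $\Lambda$ and any solutions of \eqref{ARE} give convergent integrals $\wh P_k$ that satisfy \eqref{match}, then Lemma~\ref{lem:realize} produces a globally optimal controller. Thus \eqref{ARE} and \eqref{match} are the equations for the optimal controller.

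For vacuum inputs these equations reproduce the classical gain formulas. Let $d=\nu_1=1$, suppose \eqref{match} holds, and let $\wh P_1=P+iJ\succ0$. Put
\[
 \Xi:=JP^{-1}J^{\rT},\qquad T:=I-iJP^{-1},
\]
so that $T\wh P_1=P-\Xi\succ0$. In the notation of Lemma~\ref{lem:realize}, define $\wh x:=S_0\chi$ by $S_0\Gamma=TU$. Since $\bE(\chi\chi^{\rT})=\Gamma\Gamma^*$, we have
\[
 \bE(\wh xx^{\rT})=P-\Xi=\Re\bE(\wh x\wh x^{\rT}).
\]
Hence $\wh x$ commutes with $x$, is an invertible linear function of $\xi$, and is the least squares estimate of $x$ from $\xi$, with error covariance $\Xi$. The reality of $K_1\wh P_1$ gives $K_1=(\Re K_1)T$, and $TB\Gamma=(B+\Xi C^{\rT})\Gamma$. Consequently,
\[
 \zeta=-\Pi^{-1}(G^{\rT}\Re X_1+D_0^{\rT}C_0)\,\wh x,
\]
and the noise $W$ enters the equation for $\wh x$ with the Kalman gain $B+\Xi C^{\rT}$.

Theorems~\ref{th:sdp} and \ref{th:separation} use the loop only through Lemma~\ref{lem:loop}, and they do not require $G$ to be a part of $B$. They therefore also hold when all outputs are fed back and the term $G\zeta\,\rd t$ comes from a direct Hamiltonian coupling \cite{ZJ}.

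\section{Order and uniqueness of the optimal controller}\label{sec:order}

We call the problem \emph{nondegenerate} if \eqref{SDP} has a regular minimizer for which the $2dn$ eigenvalues of $F_1,\overline F_1,\dots,F_d,\overline F_d$ are distinct. By \eqref{minimizer}, its gains $K_k$ are then those of Theorem~\ref{th:separation}, and the minimizer is unique.

\begin{theorem}\label{th:order}
\begin{itemize}
\item[(a)] Suppose (A1) and (A2) hold and the problem is nondegenerate. Then there is an optimal stabilizing controller of order $(2d-1)n$. It is unique at that order up to symplectic transformations of $\xi$. The infimum of $E$ over stabilizing controllers of lower order is strictly greater than $E_*$.
\item[(b)] Fix $n$, $p$, the dimensions of the $W_k$ and the numbers $\nu_k$. For all data $(R,B,\Sigma)$ with $\Sigma\succ0$ outside a proper algebraic subset, the hypotheses of (a) are satisfied.
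\end{itemize}
\end{theorem}

\begin{proof}
Part (b) is proved in \ref{app:generic}. For (a), Lemma~\ref{lem:realize} gives an optimal closed loop of order $2dn$. It is controllable by the real part of \eqref{unit}. The eigenvalues of $\cA_0$ are simple, so every eigenvector is $\Gamma u$ or its conjugate, with $u$ an eigenvector of $\alpha$ supported in a single block. As $U_k$ is nonsingular, $S\Gamma u=Uu\ne0$. The closed loop is therefore a minimal realization of the response from $W$ to $x$.

By Theorem~\ref{th:separation}(c), another optimal controller of the same order has the same response from $W$ to $(x,\zeta)$. The two closed loops are thus related by a similarity transformation $\tau$ which preserves $x$ and $\zeta$. For a Hurwitz $\cA$, the matrix $J$ is the only solution of the Lyapunov equation \eqref{loopPR}, so $\tau J\tau^{\rT}=J$. Since the first block row of $\tau$ is $[I\ 0]$, it follows that $\tau=\diag(I,\tau_2)$ with $\tau_2$ symplectic. By Lemma~\ref{lem:loop}, the two controllers are related by $\tau_2$.

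Finally, suppose $E\to E_*$ along a sequence of controllers of lower order. By \eqref{eps}, their impulse responses from $W$ to $x$ converge pointwise to the optimal one, say $h^x$. Minimality provides times $t_1,\dots,t_s$ for which the block matrix $[h^x(t_j+t_l)]$ has rank $2dn$. The corresponding matrices along the sequence have smaller rank, and rank cannot increase in a limit. This is a contradiction.
\end{proof}

Special plants, such as the passive ones in \cite{P}, may lie in the exceptional set. For them, Theorem~\ref{th:separation}(c) still decides existence and provides a controller, possibly of lower order.

\section{Nonlinear and measurement-based controllers}\label{sec:nonlinear}

In this section $\nu_1=1$. The controller may use arbitrary ancillary systems and fields that are initially independent of $W$. Let $\fH$ be the completion of the bounded self-adjoint operators of the whole system in the inner product $\Re\bE(\varphi\psi)$. The complex form $\bE(\varphi\psi)$ extends to $\fH$ by continuity.

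A \emph{strategy} is a locally square integrable process $\zeta_t\in\fH^p$, together with a solution of $\rd x=(Ax+G\zeta)\rd t+B\rd W$, such that:
\begin{itemize}
\item[(i)] $x_t$ and $\zeta_t$ are uncorrelated with the increments of $W$ after time $t$;
\item[(ii)] $\Im\bE(x_tx_t^{\rT})=J$ and $\Im\bE(\zeta_tx_t^{\rT})=0$;
\item[(iii)] $\bE(x_t^{\rT}x_t)$ is bounded.
\end{itemize}
These conditions express causality, the commutation of controller variables with plant variables, and stability. They do not require linearity, time invariance or a Gaussian state. The cost $E$ of a strategy is the lower limit of the time averages of the mean square of $C_0x_t+D_0\zeta_t$.

We call a strategy \emph{nondemolition} if $\Im\bE(x_s\zeta_t^{\rT})=0$ for all $s\geqslant t$. This holds whenever $\zeta_t$ is a function of a measurement record, since the record commutes with all later plant variables \cite{BHJ}.

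\begin{theorem}\label{th:nonlinear}
Suppose (A1) and (A2) hold and $\nu_1=1$. Then $E\geqslant E_*$ for every strategy. If the problem is nondegenerate, there is $\delta>0$ such that $E\geqslant E_*+\delta$ for every nondemolition strategy.
\end{theorem}

\begin{proof}
For $k\geqslant2$, let $\fH_k\subset\fH$ consist of the integrals $\int u\,\rd W_k$ of deterministic real square integrable rows $u$. Let $\fH_1$ be the orthogonal complement of their sum.

We first show that these subspaces are also orthogonal for the complex form. The variables $\int u\,\rd W_k$ and $\int uJ\,\rd W_k$ are the quadratures of one mode. This mode is in a thermal state, independent of the rest of the system. Its annihilation operator $\mathfrak a$ therefore satisfies
\[
 \bE(\varphi\mathfrak a)=\frac{\nu_k-1}{\nu_k+1}\,\bE(\mathfrak a\varphi),\qquad\varphi\in\fH .
\]
If $\varphi\perp\fH_k$, then also $\bE(\varphi\mathfrak a)+\bE(\mathfrak a\varphi)=0$, and both terms vanish. Taking conjugates as well, we obtain $\bE(\varphi\psi)=0$ for all $\psi\in\fH_k$.

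Let $\varphi_k$, $\psi_k$ be the projections of $\varphi$, $\psi$ onto $\fH_k$. Define $(\varphi,\psi)_1:=\bE(\varphi_1\psi_1)$. For $k\geqslant2$, define $(\varphi,\psi)_k:=\int u(I+iJ)u'^{\rT}\rd t$, where $u$, $u'$ are the integrands of $\varphi_k$, $\psi_k$. These forms extend to positive semi-definite Hermitian forms on the complexification of $\fH$, linear in the first argument, and
\begin{equation}\label{split}
 \bE(\varphi\psi)=\sum_k\big(\nu_k\Re(\varphi,\psi)_k+i\,\Im(\varphi,\psi)_k\big),\qquad\varphi,\psi\in\fH .
\end{equation}

Let $M_k(t)$ be the Gram matrix of $(x_t,\zeta_t)$ in the $k$th form. In this form, $BW$ has orthogonal increments of intensity $N_k$, and by (i) they are orthogonal to the past of $x$ and $\zeta$. Hence $\dot P_k=\cL(M_k)+N_k$. By (ii) and \eqref{split}, the constraints \eqref{commute} hold at each time.

Assume $E<\infty$, and choose times $T_j\to\infty$ that realize the lower limit. By (iii) and $\Pi\succ0$, the averages of $M_k(t)$ over $[0,T_j]$ are bounded, so we may suppose that they converge. Since $P_k(t)$ is bounded, the limit $M$ is feasible. By \eqref{split}, $E=f(M)\geqslant E_*$.

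Now let the problem be nondegenerate and the strategy nondemolition. Put $e_k:=\zeta-K_kx$. By \eqref{excess}, the limiting time average of the mean square of $e_k$ in the $k$th form is $O(E-E_*)$. For $\tau\geqslant0$,
\[
 x_{t+\tau}=\re^{\tau F_k}x_t+\int_0^\tau\re^{(\tau-s)F_k}\big(Ge_k(t+s)\,\rd s+B\,\rd W_{t+s}\big).
\]
Pair this identity with $\zeta_t$ in the $k$th form, and sum the imaginary parts over $k$. The left-hand side vanishes by \eqref{split} and the nondemolition property, and the noise term vanishes by (i). Averaging over $0\leqslant t\leqslant T_j-\tau$ and applying the Cauchy--Schwarz inequality gives
\[
 \Big\|\sum_k\Im\big(\re^{\tau F_k}Y_k^*\big)\Big\|
 \leqslant\gamma(\tau)\Big((E-E_*)\sum_k\Tr Z_k\Big)^{1/2},
\]
where $\gamma(\tau)$ does not depend on the strategy.

If $E\to E_*$ along a sequence of such strategies, their tuples $M$ converge to the unique minimizer, by compactness of the sublevel sets. Then $\sum_k\Im(\re^{\tau F_k}\wh P_kK_k^*)=0$ for all $\tau\geqslant0$. The spectra of the matrices $F_k$ and $\overline F_k$ are disjoint, so $\wh P_kK_k^*=0$ for each $k$. Thus $K_k=0$ and $F_k=A=\overline F_k$, which contradicts that disjointness.
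\end{proof}

In particular, when $\nu_1=1$, the additional controller noises allowed in \cite{NJP} cannot reduce the cost below $E_*$.

\section{A Newton scheme}\label{sec:newton}

Under (A1) and (A2), both \eqref{SDP} and its dual are strictly feasible, so standard interior point methods solve the problem globally \cite{VB}. The proof of Theorem~\ref{th:sdp} converts a nearly optimal feasible tuple into a nearly optimal stabilizing controller.

The Riccati equations also give a local scheme with only $np$ unknowns. Suppose, in addition, that the problem is nondegenerate and that $A$ and $-A$ have no common eigenvalues. By \eqref{plantPR} and \eqref{balance}, the second constraint in \eqref{commute} then implies the first. We may therefore take $\Lambda_{11}=0$ and write $\lambda:=\Lambda_{21}$. Near the optimal $\lambda$, the stabilizing solutions of \eqref{ARE} are analytic in $\lambda$. Differentiating \eqref{ARE} twice shows that $g(\lambda)=\sum_k\nu_k\Tr(X_kN_k)$ satisfies
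\[
 \partial_\lambda g=2\sum_k\Im(K_k\wh P_k),\qquad
 \delta^2g=-2\sum_k\nu_k\Tr\big(\Pi\,\delta K_k\,\wh P_k\,\delta K_k^*\big).
\]
If $\delta K_k=0$, then $A^{\rT}\delta X_k+\delta X_kA=0$, whence $\delta X_k=0$ and $\delta\lambda=0$. The Hessian is thus negative definite at the optimum, and the iterations
\[
 \lambda\mapsto\lambda-(\partial_\lambda^2g)^{-1}(\partial_\lambda g)
\]
converge to it locally at a quadratic rate.

\section{An example}\label{sec:example}

Consider one mode with a loss port and a gain port at each temperature. Take $n=p=2$, $A=0$, $B_k=[I\ \ \diag(1,-1)]$ and $\Sigma=I_4$. Then $G=I$ and $N_k=2I$. For $\Lambda=\diag(-\mu\bJ,0)$ with $0<\mu<\nu_1$, the equations \eqref{ARE} give
\[
 X_k=\Big(I-\frac{i\mu}{\nu_k}\bJ\Big)^{1/2},\qquad K_k=F_k=-X_k,\qquad\wh P_k=X_k^{-1}.
\]
The conditions \eqref{match} reduce to
\[
 \sum_k\Big((1-\mu/\nu_k)^{-1/2}-(1+\mu/\nu_k)^{-1/2}\Big)=2,
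\]
which has exactly one root in $(0,\nu_1)$. Hence $E_*=\sum_k\nu_k\Tr(X_k+X_k^{-1})$. The optimal response from $W$ to $x$ has the $2d$ distinct poles $-\sqrt{1\pm\mu/\nu_k}$, each with a residue of rank two. Every optimal controller for this one-mode plant therefore has at least $2d-1$ modes.

For $d=\nu_1=1$ we obtain $\mu=\sqrt3/2$ and $E_*=3\sqrt3\approx5.196$. If the two components of $\zeta$ commute, as they do in measurement-based feedback, then $Z_1$ is real. Let $u$ be a unit vector with $i\bJ u=-u$. The quadratic form of $M_1$ at $[u^{\rT}\ u^{\rT}]^{\rT}$ equals $E/2-3$, so every such strategy has $E\geqslant6$.

\section{Conclusion}

When every output field of a controllable plant is fed back, the CQLQG problem is a finite semidefinite program. For a regular cost, its solution separates into one Riccati equation for each input temperature. We have characterized the existence of an optimal controller and shown that, generically, it exists, needs exactly $(2d-1)n$ variables, and is unique at that order up to symplectic similarity. With vacuum controller noise, it is optimal among nonlinear strategies as well, and it generically beats all nondemolition strategies by a positive margin.

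The argument does not extend to discarded outputs. Each of them forces columns of $b_2$ to vanish, and this restriction is not expressed by \eqref{balance} and \eqref{commute}. For such loops, including that of \cite{VP} with a PR plant, we have proved only that $E_*$ is a lower bound for controllers of every order.

\appendix

\section{Existence of a regular tuple}\label{app:regular}

\begin{lemma}\label{lem:regular}
Under (A1), there is a regular feasible tuple with all $M_k\succ0$.
\end{lemma}

\begin{proof}
We first find, for each $k$, a real gain $K_k^\circ$ such that $A_k:=A+GK_k^\circ$ has simple imaginary eigenvalues and $(A_k,B_k\Gamma)$ is controllable. By Heymann's lemma \cite{He}, a preliminary real feedback makes the plant controllable from one real input direction. In the corresponding companion coordinates, further feedback assigns the characteristic polynomial $\phi(s)=\prod_{j=1}^{n/2}(s^2+\theta_j^2)$ for any real $\theta_j$. The left eigenvector for a root $s_0$ is the row of coefficients of $\phi(s)/(s-s_0)$.

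A nonzero column of $B_k\Gamma$ defines a nonzero linear functional on the polynomials of degree less than $n$. For each $j$ and each sign, the polynomials
\[
 (s\pm i\theta_j)\prod_{l\ne j}(s^2+\theta_l^2),\qquad\theta\in\mR^{n/2},
\]
span that space. The value of the functional on each of the $n$ left eigenvectors is therefore a nonzero polynomial in $\theta$. Any distinct positive $\theta_j$ avoiding the zeros of these polynomials give the required gain. Choose a real $P_k^\circ\succ0$ with $A_kP_k^\circ+P_k^\circ A_k^{\rT}=0$.

Next we solve \eqref{balance} and \eqref{commute} without regard to positivity. Since $A+GK$ is Hurwitz for some real $K$, the operator $\cL$ is onto, in both the real and the complex case. Choose any solutions of \eqref{balance} for $k\geqslant2$, and define $\Im P_1$ and $\Im Y_1$ by \eqref{commute}. The imaginary part of \eqref{balance} for $k=1$ follows from \eqref{plantPR}. Its real part can be solved for $\Re P_1$ and $\Re Y_1$.

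Now add the real pair $t(P_k^\circ,K_k^\circ P_k^\circ)$ to $(P_k,Y_k)$. This preserves \eqref{balance} and \eqref{commute}. For large $t$ we have $P_k\succ0$, and $Y_kP_k^{-1}\to K_k^\circ$ as $t\to\infty$. Hence $(F_k,B_k\Gamma)$ is controllable for large $t$. It remains to take $Z_k$ large enough.
\end{proof}

\section{Genericity of nondegenerate problems}\label{app:generic}

We prove Theorem~\ref{th:order}(b), using the dimension theory of semialgebraic sets \cite{BCR}. The data for which (A1) or nondegeneracy fails form a semialgebraic set. It suffices to show that this set has empty interior, so suppose that it contains an open set.

Controllability of $(A,G)$ and disjointness of the spectra of $A$ and $-A$ fail only on a proper algebraic set of pairs $(R,B)$. Indeed, both hold for a cascade of cavities driven by the control field. We can therefore choose a point of the open set at which these two conditions and (A1) hold.

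\medskip\noindent\emph{Step 1: an enlarged family.}
Regard $A$, $G$, $\Sigma$, $T$, $B'$ and $\Upsilon$ as free real parameters, with $T$ of order $p$ and $B:=[GT\ \ B']$. Consider the program \eqref{SDP} with \eqref{commute} replaced by $\sum_k\Im Y_k=\Upsilon$. The chosen point corresponds to $T=I$ and $\Upsilon=0$. For nearby parameters, \eqref{balance} forces $\sum_k\Im P_k$ to be the unique solution $\Theta$ of
\[
 A\Theta+\Theta A^{\rT}+G\Upsilon-\Upsilon^{\rT}G^{\rT}+BJB^{\rT}=0,
\]
and $\Theta$ is close to $J$. Choose a real $S$ close to $I$ with $S\Theta S^{\rT}=J$, and put $L:=\Upsilon\Theta^{-1}$.

The change of variables $(x,\zeta)\mapsto(Sx,T^{-1}(\zeta-Lx))$ turns this program into one of the original kind. Its plant matrices $S(A+GL)S^{-1}$ and $SB$ satisfy \eqref{plantPR}, and its data are close to the chosen point. The $F_k$ undergo a real similarity transformation. Thus all nearby programs of the enlarged family are strictly feasible and degenerate.

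The proof of Theorem~\ref{th:separation} applies to them with $\Lambda_{11}=0$. It shows that their minimizers have the form \eqref{minimizer}, where the $K_k$ come from the maximal solutions of \eqref{ARE} for some $\lambda=\Lambda_{21}$, and $F_2,\dots,F_d$ are Hurwitz.

\medskip\noindent\emph{Step 2: simple eigenvalues.}
Let $H(\theta)$ be the Hamiltonian matrix, of order $2n$, of the Riccati equation with the weight $\Sigma+i\theta\Lambda$. The spectra of $F_k$ and $\overline F_k$ are contained, with multiplicities, in those of $H(1/\nu_k)$ and $H(-1/\nu_k)$. The discriminant $\Delta$ of
\[
 \prod_{k=1}^d\det\big(sI-H(1/\nu_k)\big)\det\big(sI-H(-1/\nu_k)\big)
\]
is rational in $(A,G,\Sigma)$ and polynomial in $\lambda$.

To see that $\Delta$ is not identically zero, take the chain $\dot x_j=x_{j+1}$, $\dot x_n=\zeta_1$, with the weight $x_1^2+\zeta^{\rT}\zeta$. Let the only nonzero entry of $\lambda$ be $\lambda_{12}=\epsilon$. Then
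\[
 \det(sI-H(\theta))=s^{2n}+2i\theta\epsilon s^{n+1}+1 .
\]
For small $\epsilon\ne0$, these polynomials have simple roots, and those with different $\theta$ have no common root.

We can therefore fix $(A,G,\Sigma)$ near the chosen point so that $\Delta$ is a nonzero polynomial in $\lambda$. With $\pi:=(T,B')$, the program is still degenerate on an open set of pairs $(\Upsilon,\pi)$.

\medskip\noindent\emph{Step 3: a dimension count.}
Let $\mathcal C\subset\mR^{p\times n}$ be the set of $\lambda$ for which $\Sigma+i\Lambda/\nu_1+\cL^\dagger(X)\succcurlyeq0$ has a Hermitian solution $X$. The gains $K_k$ are semialgebraic functions on $\mathcal C$ which do not depend on $\pi$. The matrix $\wh P_k$ is the least positive semi-definite solution of \eqref{lyap}, so it is a semialgebraic function of $(\lambda,\pi)$ wherever it exists.

For a minimizer, $P_k=\wh P_k$ when $k\geqslant2$, while $P_1=\wh P_1+V$ with $V\succcurlyeq0$ and $F_1V+VF_1^*=0$. Hence
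\begin{equation}\label{image}
 \Upsilon=\sum_k\Im(K_k\wh P_k)+z,\qquad z:=\Im(K_1V).
\end{equation}
The matrix $M_V:=[I\ \ K_1^*]^*V[I\ \ K_1^*]$ is positive semi-definite and satisfies $\cL(M_V)=0$. It follows that $\Tr((\Sigma+i\Lambda'/\nu_1)M_V)\geqslant0$ for the matrix $\Lambda'$ associated with any $\lambda'\in\mathcal C$. By \eqref{slack}, equality holds at $\lambda'=\lambda$. Therefore $(\lambda,z)$ belongs to the semialgebraic set
\[
 \mathcal N:=\{(\lambda,z):\ \lambda\in\mathcal C,\ \ \langle\lambda'-\lambda,z\rangle\geqslant0\text{ for all }\lambda'\in\mathcal C\}.
\]
Adding the defining inequalities for two points of $\mathcal N$ shows that the map $(\lambda,z)\mapsto\lambda-z$ is injective on $\mathcal N$. Hence $\dim\mathcal N\leqslant np$.

Every left eigenvector $u^*$ of $F_k$ has $u^*G\ne0$, by controllability. The condition $u^*B_k\Gamma=0$ therefore confines $\pi$ to a proper linear subspace. For $k=1$ this is because it implies $u^*GT\Gamma=0$, and for $k\geqslant2$ because $B_k$ is a free block of $B'$. A degenerate program falls into one of three cases.
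\begin{enumerate}
\item The matrix $F_1$ has an imaginary eigenvalue. By \eqref{lyap}, a corresponding left eigenvector annihilates $B_1\Gamma$. For each $(\lambda,z)$, this confines $\pi$ to a proper subspace.
\item The matrix $F_1$ is Hurwitz, so that $z=0$, but the $2dn$ eigenvalues are not distinct. Then $\Delta(\lambda)=0$.
\item The matrix $F_1$ is Hurwitz and the eigenvalues are distinct, but some $\wh P_k$ is singular. Then one of the $n$ left eigenvectors of $F_k$ annihilates $B_k\Gamma$. For each $\lambda$, this confines $\pi$ to a finite union of proper subspaces.
\end{enumerate}
In each case, the triples $(\lambda,z,\pi)$ lie in a semialgebraic set of dimension less than $np+\dim\pi$. The image of such a set under the semialgebraic map $(\lambda,z,\pi)\mapsto(\Upsilon,\pi)$ given by \eqref{image} has no larger dimension. The three images cannot cover an open set, which contradicts Step~2. \qed

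\end{document}
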